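# How Much Exploration Can Imperfect Instruments Save? A Sharp Limit for Binary Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gui (2024) shows that, in a linear model with an additive error, imperfect instruments allow observational data to reduce the variance of an experimental estimate by up to 50%. I study binary outcomes with unrestricted confounding. I assume a common population, a known first stage, and a best treatment that keeps a fixed fraction of its advantage at every covariate value. Unless covariates determine some customers' treatment exactly, the variance gain disappears in the local asymptotic minimax sense. A gain in profit can remain. For every first stage and observational sample size, I determine the smallest regret of an adaptive experiment on $T$ customers up to $o(\log^2T)$. Regret is averaged over a continuous prior on mean outcomes and taken in the worst case over confounding. Suppose the observed treatment maximizes $K$ independent Gaussian scores, each with first-stage fit $R^2$. Then $T$ or more observational records asymptotically remove the fraction $KR^2/(K-1+R^2)$ of the regret, and no policy removes more. Smaller samples deliver this same fraction of what equally many randomized records would save.

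## 1 Introduction

A firm that tests ads, prices or recommendations loses sales whenever it shows an inferior option. It usually also holds records from an algorithm that made these choices in the past. The records are confounded, because the algorithm used information that the analyst does not see.

Gui (2024) shows how to use them anyway. Covariates that predict the algorithm's choice serve as *imperfect instruments*, and the experiment corrects for their direct effect on the outcome. In his linear model, with homoscedastic errors and equal treatment variances in the two samples, a large observational sample reduces the variance by the fraction $R^2/(1+R^2)$, where $R^2$ is the first-stage fit. This is at most one half. He argues that the smaller experiment raises profit, and he names the additive error as a main limitation.

That limitation matters for clicks. A treatment that raises the click rate by one percentage point changes some customers' outcomes and leaves the rest alone, and the algorithm may have targeted the customers who respond. The observational moment condition then fails. How much can the records still save?

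This paper answers the question with a policy and a matching lower bound. The firm experiments adaptively on $T$ customers drawn from the same population as the records. It knows the first stage, and one treatment is best at all covariate values, by a margin at least proportional to its average margin. The cost of experimenting is the expected number of lost clicks, averaged over a prior on click rates and maximized over the confounding. Without records, the optimal cost is a constant times $\log^2T$ (Lai, 1987). I compute how records change the constant.

**Table 1.** Limiting share of the optimal cost saved by $T^\mu$ records, $0\le\mu\le1$

| Assignment in the records | Share saved |
|---|---|
| Known to be uniformly randomized | $\mu(2-\mu)$ |
| Confounded, highest of $K$ independent Gaussian scores | $\dfrac{KR^2}{K-1+R^2}\,\mu(2-\mu)$ |
| Confounded, propensities bounded away from one | $0$ |

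*Note:* Any number of records above $T$ gives the value at $\mu=1$.

With two treatments and a large sample, the Gaussian saving is $2R^2/(1+R^2)$. It exceeds 50% once $R^2>1/3$ and approaches 100% as $R^2\to1$. Yet the same records do not reduce the local asymptotic minimax variance of a randomized experiment at all. The difference comes from timing. Customers who receive the best treatment cost nothing, and those whom the algorithm would almost surely have treated otherwise can be compared with the records. Such customers are too rare to matter within a test, but a long rollout accumulates them.

Section 2 discusses earlier work and Section 3 gives the model. Section 4 describes the policy and Section 5 states the results. Section 6 treats a continuous observational treatment, Section 7 evaluates the formula, and Section 8 concludes. The longer proofs are in Appendix A.

## 2 Literature Review

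Work on combining experimental and observational data mostly concerns estimation. Gui (2024) and Li (2024) obtain variance reductions from restrictions that link the two samples. As Li explains, observational outcomes generally give no such reduction without a link. Proposition 1 is a version of that known principle for my model. The contribution here is the sharp value of the same data for profit.

The profit criterion follows Feit and Berman (2019), with fully adaptive assignment as in Lai (1987). Lai derived the $\log^2T$ law and its constant, and Kaufmann (2018) extended the lower bound. The index that I use is a variant of Lai's, close to the kl-UCB+ rule of Garivier and Cappé (2011). Shivaswamy and Joachims (2012) study bandits with unconfounded historical data, and Cheung and Lyu (2024) allow a bias with a known bound.

Zhang and Bareinboim (2017) introduced the use of bounds like those of Manski (1990) to stop exploring a treatment. Sharma et al. (2020) and Huang and Wu (2023) use context-specific bounds, and Tennenholtz et al. (2021) extract linear restrictions from confounded records. My elimination rule borrows the idea of Zhang and Bareinboim. Bounds of fixed width, however, miss the small effects that generate the $\log^2T$ cost. I use increasingly rare groups of customers with increasingly narrow bounds, and I determine the exact tradeoff between rarity and width. This use of tails is related to identification at infinity (Heckman, 1990; Khan and Tamer, 2010).

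The closest regret analysis is that of Degenne, Garcelon and Perchet (2018). In their model, free unbiased observations arrive at a given frequency $f$, and the regret at gap $\Delta$ has order $\log(1/f)/\Delta$, up to constants and iterated logarithms. I borrow their device of proving the lower bound at a shortened horizon. Here the firm receives no extra live observations, the usable frequency depends on the gap and the first stage, the records can run out, and the leading constants match. To my knowledge, Lai's constant has not previously been determined with confounded records.

## 3 Setup

There are $K\ge2$ treatments. A customer has covariates $Z$, potential outcomes $Y(1),\dots,Y(K)\in\{0,1\}$, and a treatment $X$ that the old algorithm would choose. A *population* $P$ is a joint law of these variables. The *first stage* is the law of $(Z,X)$, with propensities $e_j(z)=P(X=j\mid Z=z)$. The dependence between $X$ and the potential outcomes is unrestricted, and $Z$ may affect outcomes directly.

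Write $p_j=E[Y(j)]$ and $p=(p_1,\dots,p_K)$. Let $*$ denote a treatment with the largest mean, and let $\Delta_j=p_*-p_j$.

The firm holds $n_O\in\{0,1,\dots,\infty\}$ records $(Z,X,Y)$ with $Y=Y(X)$. It then serves $T$ live customers in sequence. For each one it sees $Z$, assigns a treatment, and sees the outcome $Y_t$. It does not see their $X$. A policy may use all available data and may randomize. Its regret is
$$\operatorname{Reg}(P)=Tp_*-E\sum_{t\le T}Y_t.$$

### 3.1 Assumptions

**Assumption 1 (Common population).** Recorded and live customers are independent draws from $P$. The firm knows the first stage.

**Assumption 2 (Stable advantage).** For a fixed $c\in(0,1]$ and every $j$,
$$E[Y(*)-Y(j)\mid Z]\ge c\,\Delta_j\quad\text{almost surely.}$$

Assumption 2 holds with $c=1$ when $E[Y(j)\mid Z]=\theta_j+g(Z)$ for an arbitrary function $g$. This is the additive form of Gui's click equation, imposed only on conditional means. All my lower bounds use populations of this form.

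**Assumption 3 (Prior).** The prior density $\pi$ of $p$ is continuous and has compact support in $(0,1)^K$. It is positive at some point where two treatments tie for first place.

Let $\mathcal P(p)$ contain the populations with the given first stage and mean vector $p$ that satisfy Assumption 2. The *optimal cost of experimenting* is
$$C_T=\inf_{\text{policies}}\int\sup_{P\in\mathcal P(p)}\operatorname{Reg}(P)\,\pi(p)\,dp.\tag{1}$$
The integral, read as an upper integral if necessary, is the *cost* of the policy. The firm thus has beliefs about click rates but makes no assumption about the confounding.

The prior matters only near ties. For $u\in(0,1)^{K-1}$, put $q(u)=\max_i u_i$. Let $\pi_j(u,\Delta)$ be the value of $\pi$ at $p_{-j}=u$ and $p_j=q(u)-\Delta$. Define
$$\Lambda_j=\int q(u)\,(1-q(u))\,\pi_j(u,0)\,du,\qquad \Lambda=\sum_j\Lambda_j>0.$$
Throughout, $L=\log T$ and $m=\min(n_O,T)$.

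## 4 Experimentation Strategy

### 4.1 Intuition

Consider the customers to whom the algorithm almost always gives treatment $j$:
$$A_j(\varepsilon)=\{z:1-e_j(z)\le\varepsilon\},\qquad F_j(\varepsilon)=P\big(Z\in A_j(\varepsilon)\big).$$
Each record supplies Manski's optimistic imputation of $Y(j)$,
$$W_j=Y\,\mathbf 1\{X=j\}+\mathbf 1\{X\ne j\}.$$

**Lemma 1.** *Suppose Assumption 2 holds and $A=A_j(\varepsilon)$ has positive probability.*

*(a) If $j=*$, then $E[Y(i)-W_j\mid Z\in A]\le0$ for all $i\neq j$.*

*(b) If $j\ne*$, then $E[Y(*)-W_j\mid Z\in A]\ge c\Delta_j-\varepsilon$.*

**Proof.** Combine Assumption 2 with $Y(j)\le W_j\le Y(j)+\mathbf 1\{X\ne j\}$. ∎

The next lemma shows which changes the records cannot detect.

**Lemma 2.** *Let $d>0$, $\nu_i(z)\in[d,1-d]$ and $|h_i(z)|\le d\,(1-e_i(z))$ for all $i$. There is a population with the given first stage such that*
$$P(Y=1\mid Z,X=i)=\nu_i(Z),\qquad E[Y(i)\mid Z]=\nu_i(Z)+h_i(Z).$$
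*In particular, the law of the records does not depend on $h$.*

**Proof.** Given $(Z,X)$, draw the $Y(i)$ independently with means $\nu_i(Z)+\mathbf 1\{X\ne i\}\,h_i(Z)/(1-e_i(Z))$, taking $0/0=0$. These means lie in $[0,1]$. ∎

The lemmas suggest a heuristic calculation. To detect a gap $\Delta$, the records help only on a set like $A_j(\Delta)$. About $\Delta^{-2}$ customers from that set are needed, so about $H=1/(\Delta^2F_j(\Delta))$ customers are needed in each sample. If $H\le m$, the comparison settles the matter by time $H$ at no cost. The firm then explores as though its horizon were $H$, and its regret is proportional to $\log(H\Delta^2)/\Delta$ in place of $\log(T\Delta^2)/\Delta$.

### 4.2 The Policy

Let $\operatorname{kl}(a,b)$ be the Kullback–Leibler divergence between Bernoulli laws with means $a$ and $b$, and let $\rho(n)=\sqrt{2L/n}$. The policy uses the first $m$ records. All treatments start active.

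1. **Summarize the records.** For each $j$ and each $A=A_j(2^{-l})$ with $l=0,\dots,\lceil\log_2T\rceil$, compute the number $k$ of records in $A$ and their average $\bar W$ of $W_j$.

2. **Assign.** Give customer $t$ an active treatment with the largest index
$$\max\big\{x\in[\hat p,1]:\ n\operatorname{kl}(\hat p,x)\le\log(t/n)+\sqrt L\big\}.$$
Here $n$ is the number of earlier live customers given that treatment and $\hat p$ is their mean outcome. An untried treatment has index $+\infty$.

3. **Eliminate.** After each customer, consider each pair $(j,A)$ from Step 1 and each $i\ne j$. Let $\bar Y$ be the mean outcome of the $n$ live customers in $A$ who received $i$. Deactivate $j$ if $n,k\ge1$ and
$$\bar Y-\bar W>\rho(n)+\rho(k),$$
unless $j$ is the last active treatment.

The policy needs neither $\pi$ nor $c$.

## 5 Efficiency Gain

Define
$$s_j(\varepsilon)=\begin{cases}\log\big(T\varepsilon^2F_j(\varepsilon)\big)&\text{if }m\varepsilon^2F_j(\varepsilon)\ge1,\\0&\text{otherwise,}\end{cases}\qquad S_j=\int_0^1s_j(\varepsilon)\,\frac{d\varepsilon}{\varepsilon}.$$

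**Theorem 1.** *Under Assumptions 1–3, with $K$, $c$ and $\pi$ fixed,*
$$C_T=\frac{\Lambda}{2}L^2-2\sum_j\Lambda_jS_j+o(L^2)\qquad\text{as }T\to\infty.\tag{2}$$
*The error is uniform over all first stages and all $n_O$. The policy of Section 4.2 attains (2).*

With no records, $S_j=0$ and (2) is Lai's law. I therefore call $1-C_T/(\Lambda L^2/2)$ the *saving*. It has a closed form when the propensities have polynomial tails.

**Theorem 2.** *Suppose Assumptions 1–3 hold, the first stage is fixed, and $\log m/\log T\to\mu\in[0,1]$.*

*(a) If $\log F_j(\varepsilon)/\log\varepsilon\to\kappa_j\in[0,\infty]$ as $\varepsilon\to0$ for each $j$, the saving converges to*
$$\mu(2-\mu)\sum_j\frac{\Lambda_j}{\Lambda}\cdot\frac{2}{2+\kappa_j}.$$

*(b) Let $X=\arg\max_j(\gamma Z_j+V_j)$, where $Z=(Z_1,\dots,Z_K)$, all $Z_j\sim N(0,1)$ and $V_j\sim N(0,\sigma_v^2)$ are independent, and $\gamma,\sigma_v>0$. With $R^2=\gamma^2/(\gamma^2+\sigma_v^2)$, the saving converges to*
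$$\frac{KR^2}{K-1+R^2}\;\mu(2-\mu).\tag{3}$$

Propensities bounded away from one have $\kappa_j=\infty$ and give no saving. In part (b), the hidden scores $V_j$ may depend arbitrarily on the potential outcomes, and the limit does not depend on the prior.

The factor $\mu(2-\mu)$ is the value of records with no confounding problem.

**Theorem 3.** *Suppose Assumptions 1–3 hold, the first stage is fixed, and $\log m/\log T\to\mu\in[0,1]$. The saving converges to $\mu(2-\mu)$ if the populations in (1) are restricted in either of the following ways.*

*(a) $X$ is uniform and independent of $(Z,Y(1),\dots,Y(K))$.*

*(b) $K=2$, both values of $X$ have positive probability, and $E[Y]=\sum_iE\big[e_i(Z)\,E[Y(i)\mid Z]\big]$.*

The restriction in (b) is Gui's observational moment condition with a constant instrument. Under it, a large observational sample removes the entire leading cost of a two-treatment experiment. Comparing (a) with (3) shows that confounded Gaussian records deliver the fraction $KR^2/(K-1+R^2)$ of the value of randomized records, for every $\mu>0$.

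The saving in (3) does not come from a lower asymptotic variance.

**Proposition 1.** *Suppose Assumption 1 holds, $\max_je_j(Z)<1$ almost surely, and $n$ live customers are assigned uniformly at random. Fix $p\in(0,1)^K$ and put $v_i=p_i(1-p_i)$. Let $\mathcal N_n$ contain the populations with the given first stage that satisfy Assumption 2 and whose means are each within $n^{-1/4}$ of those in $p$. For any estimators $\hat\tau_n$ of $\tau=E[Y(1)-Y(2)]$, using any number of records,*
$$\liminf_{n\to\infty}\ n\sup_{P\in\mathcal N_n}E(\hat\tau_n-\tau)^2\ \ge\ K(v_1+v_2).$$

The right side is the asymptotic variance of the experimental difference in means. The condition on the propensities holds in Theorem 2(b).

## 6 Extension to a Threshold Model

Appendix B.3 of Gui (2024) considers a probit outcome, a continuous observational treatment, and jointly normal errors. I keep the threshold form and a Gaussian first stage:
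$$Y(x)=\mathbf 1\{\beta x+g(Z)+U>0\},\qquad X=\gamma Z+V.\tag{4}$$
Here $Z\sim N(0,1)$ and $V\sim N(0,\sigma_v^2)$ are independent, and $\gamma,\sigma_v>0$. The function $g$ and the law of $U$ given $(Z,V)$ are unknown. The firm chooses between two fixed levels $x_1<x_2$, which play the role of the two treatments. Now $R^2=\gamma^2/(\gamma^2+\sigma_v^2)$ is the ordinary fit of the regression of $X$ on $Z$.

**Theorem 4.** *Let the supremum in (1) range over the populations of the form (4) that satisfy Assumption 2 for the two levels. Under Assumptions 1 and 3, if $\log m/\log T\to\mu\in[0,1]$, the saving converges to*
$$\frac{2R^2}{1+R^2}\;\mu(2-\mu).$$

In (4), all customers respond in the same direction. Knowing this does not raise the saving above the two-treatment value in (3).

## 7 Numerical Illustration

Table 2 evaluates (3) at $\mu=1$. The second column shows Gui's variance reduction, which concerns a different criterion and requires his linear model. His simulation uses $R^2=0.6$.

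**Table 2.** Limiting gains from a large observational sample

| $R^2$ | Variance reduction $R^2/(1+R^2)$ | Saving, $K=2$ | Saving, $K=5$ | Saving, $K=20$ |
|---|---|---|---|---|
| 0.1 | 9.1% | 18.2% | 12.2% | 10.5% |
| 1/3 | 25.0% | 50.0% | 38.5% | 34.5% |
| 0.6 | 37.5% | 75.0% | 65.2% | 61.2% |
| 0.9 | 47.4% | 94.7% | 91.8% | 90.5% |

### 7.1 Limitations

These numbers are limits on a logarithmic scale. I have not simulated the policy, and the proofs do not promise these savings at practical horizons.

The dependence on $R^2$ relies on Gaussian tails. For other first stages, the relevant quantities are the functions $F_j$ in Theorem 1.

Assumption 2 is what lets the firm extrapolate from unusual customers. It fails when the effect vanishes in the tails of $Z$. This happens, for example, in (4) with $g(z)=z$ and a normal $U$ independent of $Z$.

## 8 Conclusion

With binary outcomes and unrestricted confounding, an imperfect instrument can leave the asymptotic variance of an experiment unchanged and still remove most of the cost of experimenting. Under a common population, a known first stage and a stable advantage, Theorem 1 gives the exact leading-order saving. It depends on how often the covariates make the old algorithm's choice nearly certain.

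## Appendix A Proof

### A.1 Preliminaries

Fix $d>0$ such that $\pi$ is supported in $[2d,1-2d]^K$. Fix $\eta\in(0,1/4]$, which is sent to zero after $T\to\infty$. In A.2 and A.3, constants, error terms and the meaning of "large $T$" depend only on $K,c,\pi,\eta$.

Let $N_j$ count the live customers given $j$. Then $\operatorname{Reg}(P)=\sum_j\Delta_jEN_j$ whenever assignments ignore the current covariate. The same holds for every policy when conditional mean differences between treatments are constant in $Z$.

I use three standard facts.

First, for $0<a<b<1$,
$$\operatorname{kl}(a,b)=\int_a^b\frac{x-a}{x(1-x)}\,dx\ \ge\ 2(b-a)^2.\tag{5}$$

Second, if $\hat p_n$ are running means of independent Bernoulli($p_*$) variables, then for $w\ge1$ and $y>0$,
$$P\big(\exists n\ge w:\ \hat p_n\le p_*,\ \operatorname{kl}(\hat p_n,p_*)\ge y\big)\le e^{-wy}.\tag{6}$$
To see this, choose $x<p_*$ with $\operatorname{kl}(x,p_*)=y$. If there is none, the event is empty. The likelihood ratio of Bernoulli($x$) to Bernoulli($p_*$) is a nonnegative martingale with mean one, and it is at least $e^{ny}$ when $\hat p_n\le x$. The maximal inequality gives (6).

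Third, the Bretagnolle–Huber inequality states that $P(\mathcal E)+P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for all laws $P,P'$ and events $\mathcal E$ (Lattimore and Szepesvári, 2020, Theorem 14.2).

Finally, $0\le s_j(\varepsilon)\le\max\{0,\log(T\varepsilon^2)\}$, so $0\le S_j\le L^2/4$. For $\lambda=1/L$ or $\lambda=2/d$,
$$\int_{T^{-1/2}}^{1/L}\big[\log(T\Delta^2)-s_j(\lambda\Delta)\big]\frac{d\Delta}{\Delta}=\frac{L^2}{4}-S_j+O(L\log L).\tag{7}$$
Indeed, both integrands are at most $L$. After the substitution $\varepsilon=\lambda\Delta$ in the second, both ranges differ from $[T^{-1/2},1]$ by $O(\log L)$ on the logarithmic scale.

### A.2 Proof of Theorem 1: Upper Bound

Take $p$ in the support of $\pi$ with a unique best treatment, and any $P\in\mathcal P(p)$. Ties have prior probability zero.

The policy's assignment ignores the current covariate. I may therefore draw in advance, for each $i$, a list of $T$ independent copies of $(Z,Y(i))$, and reveal its $n$th entry at the $n$th assignment of $i$. Let $\hat p_{i,n}$ be the mean of its first $n$ outcomes.

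**Step 1: elimination.** Call $j\ne*$ *covered* if $\varepsilon=\Delta_j/L$ satisfies $m\varepsilon^2F_j(\varepsilon)\ge1$. For covered $j$, set
$$M_j=\big\lceil1/(\varepsilon^2F_j(\varepsilon))\big\rceil\le m.$$
Choose $l$ with $\varepsilon\le2^{-l}<2\varepsilon$. This $l$ is on the policy's grid because $\varepsilon\ge T^{-1/2}$. For uncovered $j$, set $M_j=T$. In both cases, if $\Delta_j\ge T^{-1/2}$,
$$\log(1+M_j\Delta_j^2)\le\log(T\Delta_j^2)-s_j(\Delta_j/L)+\log3.\tag{8}$$

Let $\mathcal G$ be the event that both of the following hold.

- Every $\bar W$ is within $\rho(k)$ of its population mean. Every $\bar Y$ computed from an initial segment of a list is within $\rho(n)$ of its population mean.
- For each covered $j$, the set $A_j(2^{-l})$ contains at least $\varepsilon^{-2}/2$ of the first $M_j$ records, and at least $\varepsilon^{-2}/2$ of the first $M_j$ entries in the list of $*$.

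The first item involves $O(TL)$ averages. Conditional on membership in the relevant set, each fails with probability at most $2T^{-4}$ by Hoeffding's inequality. The counts in the second item are binomial with means at least $\varepsilon^{-2}\ge L^2$, so each fails with probability at most $e^{-L^2/8}$ by Chernoff's bound. Thus $P(\mathcal G^c)\le1/T$ for large $T$.

On $\mathcal G$, Lemma 1(a) shows that $*$ is never deactivated. For covered $j$, after $M_j$ assignments of $*$, both $\rho(n)$ and $\rho(k)$ are at most $2\Delta_j/\sqrt L$. Lemma 1(b) then gives
$$\bar Y-\bar W-\rho(n)-\rho(k)\ge\Delta_j\big(c-2/L-8/\sqrt L\big)>0$$
for large $T$. Hence, on $\mathcal G$, any $j\neq *$ is assigned only while $*$ has been assigned fewer than $M_j$ times.

**Step 2: index errors.** Fix $j\ne*$. Write $\Delta=\Delta_j$, $a=p_j+\eta\Delta$ and $b=p_*-\eta\Delta$. Define two counts.

- $B_1$ counts the times $t\le T$ at which, for some $1\le n<t$, the index formed from $(t,n,\hat p_{*,n})$ is below $b$.
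- $B_2$ counts the $n\le T$ with $\hat p_{j,n}>a$.

By Hoeffding's inequality, $EB_2\le\sum_{n\ge1}e^{-2n\eta^2\Delta^2}=O(\Delta^{-2})$.

If the index in the definition of $B_1$ is below $b$, then $\hat p_{*,n}<b$ and $n\operatorname{kl}(\hat p_{*,n},b)>\log(t/n)+\sqrt L$. The function $x\mapsto\operatorname{kl}(x,p_*)-\operatorname{kl}(x,b)$ is decreasing, and at $x=b$ it is at least $2\eta^2\Delta^2$ by (5). Therefore
$$\operatorname{kl}(\hat p_{*,n},p_*)>\frac{\log(t/n)+\sqrt L}{n}+2\eta^2\Delta^2.$$
Cover $[1,t)$ by $O(L^2)$ blocks $[w,(1+1/L)w)$ with $1\le w<t$. For $n$ in a block, $w$ times the right side is at least $\log(t/w)+\sqrt L-3+2w\eta^2\Delta^2$. By (6), the probability that the block contains such an $n$ is at most
$$e^{3-\sqrt L}\,\frac wt\,e^{-2w\eta^2\Delta^2}\le\frac{e^{3-\sqrt L}}{t\,\eta^2\Delta^2}.$$
Summing over blocks and over $t$ gives $EB_1=O(L^3e^{-\sqrt L}\Delta^{-2})=O(\Delta^{-2})$.

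**Step 3: counting assignments.** Let $N_-=\sum_{i\ne*,j}N_i$. On $\mathcal G$, suppose $j$ is assigned at time $t$ after $n\ge\Delta^{-2}$ earlier assignments. By Step 1, $t\le n+M_j+N_-$, so
$$t/n\le\min\big\{T,\ (1+M_j\Delta^2)(1+N_-)\big\}.$$
Unless $t$ is counted in $B_1$ or $n$ is counted in $B_2$, the index of $j$ is at least $b$ while $\hat p_{j,n}\le a$. This forces $n\operatorname{kl}(a,b)\le\log(t/n)+\sqrt L$. Thus, on $\mathcal G$,
$$N_j\le1+\Delta^{-2}+B_1+B_2+\frac{\min\{L,\ \log(1+M_j\Delta^2)+\log(1+N_-)\}+\sqrt L}{\operatorname{kl}(a,b)}.\tag{9}$$
With $v=p_*(1-p_*)$, formula (5) gives
$$\operatorname{kl}(a,b)\ge\frac{(1-2\eta)^2\Delta^2}{2(v+\Delta)}.$$

Using the first term of the minimum in (9) yields $E[N_i\mathbf 1_{\mathcal G}]=O(L/\Delta_i^2)$ for every $i\ne*$. By Jensen's inequality,
$$E[\mathbf 1_{\mathcal G}\log(1+N_-)]=O(\log L+J),\qquad J=\sum_{i\ne*,j}\log(1/\Delta_i).$$
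Insert this and (8) into (9), and bound $N_j$ by $T$ off $\mathcal G$. For $\Delta\ge T^{-1/2}$, the result is
$$\Delta\,EN_j\le\frac{2v}{(1-2\eta)^2}\cdot\frac{\log(T\Delta^2)-s_j(\Delta/L)}{\Delta}+O\Big(L+\frac{\sqrt L+J}{\Delta}\Big).\tag{10}$$
This bound is uniform over $\mathcal P(p)$.

**Step 4: averaging.** Use the coordinates $(u,\Delta)$ with $u=p_{-j}$, which have unit Jacobian. Then $v=q(u)(1-q(u))$, and $J$ is an integrable function of $u$ alone.

Gaps below $T^{-1/2}$ contribute $O(1)$, because $\Delta EN_j\le T\Delta$. The remainder in (10) contributes $O(L^{3/2})$. The main term contributes $O(L\log L)$ on $\Delta>1/L$. On the remaining range, $\pi_j(u,\Delta)=\pi_j(u,0)+o(1)$ uniformly. By (7), treatment $j$ contributes at most
$$2(1-2\eta)^{-2}\Lambda_j\,(L^2/4-S_j)+o(L^2).$$
Sum over $j$ and let $\eta\to0$. ∎

### A.3 Proof of Theorem 1: Lower Bound

Fix any policy, and let $C$ be its cost. Let $P_p$ be the population of Lemma 2 with $\nu_i=p_i$ and $h=0$. Put
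$$C^{(j)}=\int\Delta_j\,E_{P_p}[N_j]\,\pi(p)\,dp,$$
so that $\sum_jC^{(j)}\le C$.

Fix $j$, a point $u$ in $Q=\{u:\pi_j(u,0)\ge\eta\}$, and $\Delta\in[T^{-1/2},1/L]$. Write $q=q(u)$, and let $P=P_p$ with $p_{-j}=u$ and $p_j=q-\Delta$. Put
$$\delta=(1+\eta)\Delta,\qquad\varepsilon=2\Delta/d,\qquad A=A_j(\varepsilon),\qquad f=F_j(\varepsilon).$$

**Step 1: two alternatives.** I build $P'$ from $P$ by Lemma 2. Outside $A$, set $h_j=\delta$. This is allowed because $d(1-e_j)>2\Delta$ there. On $A$, make one of two changes.

- *Type I.* Set $h_i=-\delta$ for all $i\ne j$. This is allowed for large $T$, because $1-e_i\ge e_j\ge1/2$ on $A$. The law of the records is unchanged.
- *Type II.* Set $\nu_j=p_j+\delta$. The records change only on $A$, and live outcomes change only under treatment $j$.

In both types, conditional mean differences between treatments are constant in $Z$, so Assumption 2 holds. Treatment $j$ is now best by the margin $\eta\Delta$. The mean vector $p'$ has $p'_j=q(p'_{-j})+\eta\Delta$, where $p'_{-j}=u-\delta f(1,\dots,1)$ in Type I and $p'_{-j}=u$ in Type II.

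**Step 2: a horizon.** Choose the type and a horizon $H\le T$ as follows.

- If $m\varepsilon^2f\ge1$, use Type I and $H=\lceil1/(\varepsilon^2f)\rceil$.
- If $m\varepsilon^2f<1$ and $n_O\ge T$, use Type I and $H=T$.
- If $m\varepsilon^2f<1$ and $n_O<T$, use Type II and $H=T$.

This choice does not depend on $u$, and always $H\ge Te^{-s_j(\varepsilon)}$.

Apply the chain rule to the divergence between the laws, under $P$ and $P'$, of all records and the first $H$ live observations. Assignments of $j$ contribute at most $E_P[N_j]\operatorname{kl}(q-\Delta,q+\eta\Delta)$. In Type I, the only other contribution comes from live customers in $A$ and is $O(Hf\Delta^2)$. In Type II, it comes from records in $A$ and is $O(n_Of\Delta^2)$. In each of the three cases, this other contribution is $O(1)$. With $r=\Delta^2E_P[N_j]$, formula (5) gives
$$\mathrm{KL}\le\frac{(1+\eta)^2+o(1)}{2q(1-q)}\,r+O(1).\tag{11}$$

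**Step 3: testing.** Let $r'=\eta\Delta\operatorname{Reg}(P')$. Let $\mathcal E$ be the event that at least half of the first $H$ customers receive $j$. Then
$$r\ge\tfrac12H\Delta^2P(\mathcal E),\qquad r'\ge\tfrac12\eta^2H\Delta^2P'(\mathcal E^c).$$
The Bretagnolle–Huber inequality gives $r+r'/\eta^2\ge\frac14H\Delta^2e^{-\mathrm{KL}}$. Take logarithms, use $\log x\le\log L+x/L$, and apply (11):
$$2q(1-q)\big[\log(T\Delta^2)-s_j(2\Delta/d)\big]\le\big((1+\eta)^2+o(1)\big)\,r+O(r'/L)+O(\log L).\tag{12}$$

**Step 4: averaging.** Integrate (12) against $\pi_j(u,0)\,du\,d\Delta/\Delta$ over $Q\times[T^{-1/2},1/L]$. On this region, uniform continuity shows that $\pi(p)$ and $\pi(p')$ both equal $(1+o(1))\pi_j(u,0)$. The integral of $r$ is therefore at most $(1+o(1))C^{(j)}$.

For each $\Delta$, the map $u\mapsto p'_{-j}$ is a translation. Hence $(u,\Delta)\mapsto p'$ is injective and carries $\eta\,du\,d\Delta$ to Lebesgue measure. Since $P'\in\mathcal P(p')$, the integral of $r'$ is at most $(1+o(1))C$.

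Let $\Lambda_j^\eta$ be the integral defining $\Lambda_j$, restricted to $Q$. By (7),
$$2\Lambda_j^\eta\,(L^2/4-S_j)\le\big((1+\eta)^2+o(1)\big)C^{(j)}+O(C/L)+O(L\log L).$$
Sum over $j$ and use $\sum_jC^{(j)}\le C$. Since $\Lambda_j^\eta\to\Lambda_j$ as $\eta\to0$, the lower bound in (2) follows. ∎

### A.4 Proof of Theorem 2

(a) Substituting $\varepsilon=T^{-x}$ gives
$$\frac{S_j}{L^2}=\int_0^{1/2}\frac{s_j(T^{-x})}{L}\,dx.$$
The integrand lies in $[0,1]$. It converges to $1-(2+\kappa_j)x$ for $0<x<\mu/(2+\kappa_j)$, and to zero for $x>\mu/(2+\kappa_j)$. By dominated convergence,
$$\frac{S_j}{L^2}\to\frac{\mu(2-\mu)}{2(2+\kappa_j)}.$$
Insert this into (2).

(b) Let $\Gamma=Z_j-\max_{i\ne j}Z_i$, and let $\bar\Phi$ be the standard normal upper tail. Comparing $j$ with its closest rival, and then with all rivals, gives
$$\bar\Phi\Big(\frac{\gamma\Gamma}{\sqrt2\,\sigma_v}\Big)\le1-e_j(Z)\le(K-1)\,\bar\Phi\Big(\frac{\gamma\Gamma}{\sqrt2\,\sigma_v}\Big).$$
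Thus $F_j(\varepsilon)$ lies between two probabilities $P(\Gamma\ge y)$, each with $y^2\sim(4\sigma_v^2/\gamma^2)\log(1/\varepsilon)$. Moreover,
$$\log P(\Gamma\ge y)\sim-\frac{K-1}{2K}\,y^2\qquad\text{as }y\to\infty.$$
For the upper estimate, $\Gamma$ is at most $Z_j$ minus the average of the other coordinates, which is normal with variance $K/(K-1)$. For the lower estimate, use the event that $Z_j\ge(K-1)y/K$ and $Z_i\le-y/K$ for all $i\ne j$. Hence
$$\kappa_j=\frac{2(K-1)}{K}\cdot\frac{1-R^2}{R^2},\qquad\frac{2}{2+\kappa_j}=\frac{KR^2}{K-1+R^2}.\qquad∎$$

### A.5 Proof of Theorem 3

I show that (2) holds with $F_j\equiv1$. The calculation in A.4 with $\kappa_j=0$ then gives the result.

For the upper bound, let the policy use only the set $A$ of all covariate values.

In case (a), let $\bar W$ be the mean outcome of the $k$ records with $X=j$. Its population mean is $p_j$, so both inequalities of Lemma 1 hold with $\varepsilon=0$. In Step 1 of A.2, the expected number of usable records falls by the factor $K$, which changes only constants.

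In case (b), take $W_j=Y$. If $j$ is best, the moment condition and Assumption 2 give $E[Y]\ge p_i$ for the other treatment $i$. If $j$ is not best, they give $p_*-E[Y]\ge cP(X=j)\Delta_j$. So Lemma 1 holds with a smaller positive constant in place of $c$.

In both cases, the rest of A.2 is unchanged.

For the lower bound, it suffices to verify (12) with $f=1$. If $m\varepsilon^2\ge1$, its left side is negative, so it holds with $r'=0$. Otherwise $n_O<T$, because $\varepsilon>T^{-1/2}$. Use Type II with $A$ equal to the whole space and $H=T$. Then $P$ and $P'$ both have potential outcomes independent of $(Z,X)$, so both satisfy the restriction in question. The argument of A.3 applies. ∎

### A.6 Proof of Proposition 1

Choose $d$ with $p\in[d,1-d]^K$. Put $\xi=n^{-1/4}$ and $b=(v_1,-v_2,0,\dots,0)$. For large $n$, the sets $A_k(\xi/d)$ are disjoint, and their total probability tends to zero.

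For $|\theta|\le\xi$, apply Lemma 2 with $\nu_i=p_i$ and
$$h_i(z)=\begin{cases}\theta(b_i-b_k)&\text{if }z\in A_k(\xi/d),\\ \theta b_i&\text{if $z$ lies in none of these sets.}\end{cases}$$
Outside the sets, $|h_i|\le\xi\le d(1-e_i)$. On $A_k(\xi/d)$, we have $h_k=0$ and $1-e_i\ge1/2$ for $i\ne k$. The lemma therefore applies for large $n$.

These populations lie in $\mathcal N_n$, share one law of the records, and have $\tau=p_1-p_2+\theta(v_1+v_2)$. The Fisher information for $\theta$ in one live observation converges, uniformly in $|\theta|\le\xi$, to
$$\frac1K\sum_i\frac{b_i^2}{v_i}=\frac{v_1+v_2}{K}.$$

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error for $\theta$ below by the reciprocal of the mean sample information plus the prior's information. It applies to a smooth prior that vanishes at the endpoints. A squared-cosine prior on $[-\xi,\xi]$ has information $O(\xi^{-2})=o(n)$. The Bayes mean squared error for $\tau$ is therefore at least $(1-o(1))K(v_1+v_2)/n$. ∎

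### A.7 Proof of Theorem 4

For any fixed $x$,
$$P\big(P(X>x\mid Z)\le\varepsilon\big)=\Phi\Big(\frac{x+\sigma_v\Phi^{-1}(\varepsilon)}{\gamma}\Big)=\varepsilon^{\kappa+o(1)},\qquad\kappa=\frac{\sigma_v^2}{\gamma^2}.$$
The event $X<x$ gives the same exponent, and $2/(2+\kappa)=2R^2/(1+R^2)$. By A.4, it suffices to prove each half of (2) with propensities defined by some fixed thresholds.

**Upper bound.** In the definitions of $e_j$ and $W_j$, replace $\{X=1\}$ by $\{X\le x_1\}$ and $\{X=2\}$ by $\{X\ge x_2\}$. If $x_1$ is strictly best, then $\beta<0$ and $W_1\ge Y(x_1)$. If it is strictly worse, then $\beta>0$ and $W_1\le Y(x_1)+\mathbf 1\{X>x_1\}$. The case of $x_2$ is symmetric. Lemma 1 follows, and A.2 applies unchanged.

**Lower bound.** Let $\bar x=(x_1+x_2)/2$, $e_1(z)=P(X<\bar x\mid Z=z)$ and $e_2=1-e_1$. Take $j=1$, the other case being symmetric. Define $q,\Delta,\varepsilon,A,f$, the type and $H$ as in A.3.

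For $\beta\in\{\Delta,-\eta\Delta\}$, construct a population $P^\beta$ with $g=0$ as follows.

1. Given $(Z,X)$, draw the recorded outcome $Y$ with mean $q$ in Type I, and with mean $q-\beta\mathbf 1\{Z\in A\}$ in Type II.
2. At each $z$, mark a random fraction $|\beta|$ of all customers as responsive. Outside $A$, take them from those with $X>\bar x$ and $Y=\mathbf 1\{\beta>0\}$. On $A$, take them from those with $X<\bar x$ and $Y=\mathbf 1\{\beta<0\}$. These groups have conditional probability at least $d\varepsilon=2\Delta$ and $d/2$, respectively, which suffices for large $T$.
3. Set $U=-\beta\bar x$ for responsive customers, and $U=(2Y-1)(1+|X|+|x_1|+|x_2|)$ for the others.

Then (4) reproduces the recorded $Y$. The conditional click rates at $(x_1,x_2)$ are $(q-\beta,q)$, except on $A$ in Type I, where they are $(q,q+\beta)$. Their difference is always $\beta$, so Assumption 2 holds.

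Take $P=P^\Delta$ and $P'=P^{-\eta\Delta}$. Each assignment of $x_1$ contributes at most $\operatorname{kl}(q-\Delta,q+\eta\Delta)$ to the divergence. In Type I, the records have the same law, and outcomes under $x_2$ differ only on $A$. In Type II, outcomes under $x_2$ have the same law, and the records differ only on $A$. Thus (11) and (12) hold.

For each $\Delta$, the mean outcome at $x_2$ under either population is a translate of $q$ by at most $\Delta$. The change of variables in Step 4 of A.3 therefore applies to both $P$ and $P'$. Take $C^{(j)}$ to be the part of the policy's cost arising where $x_j$ is the worse level. The two parts sum to at most $C$, and the lower bound follows as before. ∎

## References

Cheung, W. C. and Lyu, L. (2024). Leveraging (biased) information: Multi-armed bandits with offline data. *International Conference on Machine Learning*.

Degenne, R., Garcelon, E., and Perchet, V. (2018). Bandits with side observations: Bounded vs. logarithmic regret. *Uncertainty in Artificial Intelligence*. arXiv:1807.03558.

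Feit, E. M. and Berman, R. (2019). Test & roll: Profit-maximizing A/B tests. *Marketing Science*, 38(6).

Garivier, A. and Cappé, O. (2011). The KL-UCB algorithm for bounded stochastic bandits and beyond. *Conference on Learning Theory*.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1.

Gui, G. Z. (2024). Combining observational and experimental data to improve efficiency using imperfect instruments. *Marketing Science*, 43(2). arXiv:2010.05117.

Heckman, J. (1990). Varieties of selection bias. *American Economic Review*, 80(2).

Huang, W. and Wu, X. (2023). Robustly improving bandit algorithms with confounded and selection biased offline data: A causal approach. arXiv:2312.12731.

Kaufmann, E. (2018). On Bayesian index policies for sequential resource allocation. *Annals of Statistics*, 46(2).

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 78(6).

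Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 15(3).

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Li, H. H. (2024). Efficient estimation and data fusion under general semiparametric restrictions on outcome mean functions. arXiv:2406.06941.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review*, 80(2).

Sharma, N., Basu, S., Shanmugam, K., and Shakkottai, S. (2020). Bandits with mean bounds. arXiv:2002.08405.

Shivaswamy, P. and Joachims, T. (2012). Multi-armed bandit problems with history. *Artificial Intelligence and Statistics*.

Tennenholtz, G., Shalit, U., Mannor, S., and Efroni, Y. (2021). Bandits with partially observable confounded data. *Uncertainty in Artificial Intelligence*. arXiv:2006.06731.

Zhang, J. and Bareinboim, E. (2017). Transfer learning in multi-armed bandits: A causal approach. *International Joint Conference on Artificial Intelligence*.
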